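# Overoptimization under Prompt Shift: Convexity Decides the Price of Not Knowing Your Test Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Preference Optimization (RPO; Liu et al., 2024) adds a supervised loss to preference optimization and thereby competes, on average over the training prompts, with every policy that the data cover. We ask whether one policy can keep this guarantee on every test distribution of prompts whose density ratio to the training distribution is at most $B$. RPO cannot: it can fall behind its own baseline by a constant at $B=2$, for every sample size and all hyperparameters. We then determine what is possible from $N$ comparisons with an unknown data distribution, coverage $C$, and reward entropy $H$. For general reward classes, the minimax gap is $\Theta(B\sqrt{CH/N})$. Not knowing the test prompts therefore multiplies the sample complexity by $B$. For convex reward classes this price disappears. We give an algorithm that knows neither $B$ nor $C$ and attains the optimal gap $\widetilde{O}(\sqrt{BCH/N})$, up to a lower-order term, for all shifts and all covered policies at once. For linear rewards, it removes the extra square root of the dimension in the guarantee of pointwise lower confidence bounds. Convexity, which RPO uses to exchange a maximum and a minimum, thus also has a statistical role.

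## 1 Introduction

Reinforcement learning from human feedback (RLHF) tunes a language model toward a reward learned from finitely many comparisons. Where the data are thin, the learned reward can be too high, and the tuned model exploits the error. This is known as *overoptimization* (Gao et al., 2023).

Liu et al. (2024) counter it by optimizing against an adversarially chosen reward model. For convex reward classes, their objective reduces to the DPO loss (Rafailov et al., 2023) plus a supervised fine-tuning (SFT) loss on a baseline policy. The resulting algorithm, RPO, competes with every covered policy under the training prompt distribution $d_0$.

Deployed models meet other prompt distributions. A group of users who make up a fraction $1/B$ of the traffic has a distribution $d_1\le Bd_0$, and such groups are rarely known at training time. For this situation, Corollary 5.8 of Liu et al. (2024) gives a gap of $\widetilde O(B/\sqrt N)$. This falls short of their main theorem in two ways. It requires the data to cover the *optimal* policy. It is also linear in $B$, whereas training on a known $d_1$ would cost only $\sqrt B$. This leads to our question:

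> *Can one policy, trained without knowing the test prompts, be protected from overoptimization on every group of prompts as well as if it had been trained for that group?*

The answer is yes for convex reward classes and no for general ones.

### 1.1 Our Contributions

The table summarizes the results. Here $C$ is a density-ratio coverage coefficient and $H$ is the metric entropy of the reward class. The reward range is treated as a constant.

| | Against a covered optimal policy | Against every covered policy |
|---|---|---|
| RPO, one-parameter convex class, $C=1$ | $\widetilde\Theta(B/\sqrt N)$ | $\Theta(1)$ |
| Minimax, convex classes | $\widetilde\Theta(\sqrt{BCH/N})$ | $\widetilde\Theta(\sqrt{BCH/N})$ † |
| Minimax, general classes | $\Theta(\sqrt{BCH/N})$ | $\Theta(B\sqrt{CH/N})$ |

All rates are capped at a constant. † For $N\ge(BCH)^{1+\iota}$, with any fixed $\iota>0$.

**The limits of the SFT regularizer.** Both shortcomings of the corollary are properties of RPO itself, and no choice of hyperparameters removes them (Proposition 3.1).

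**A near-optimal algorithm for convex classes.** Our main result (Theorem 5.1) is a single policy that nearly matches the known-target rate on all targets. The algorithm proposes responses from an adversarially weighted ensemble and checks them on held-out comparisons. It then reweights the ensemble on the prompts where the check failed.

**The exact price for general classes.** Without convexity, every algorithm needs $\Omega(B^2CH/\gamma^2)$ comparisons to reach a small gap $\gamma$, even with two responses per prompt. A second algorithm matches this up to a constant (Theorems 5.4 and 5.5). If the optimal policy is covered, the rate $\sqrt B$ is attainable for every class (Theorem 5.7).

The results are statistical. Our algorithms enumerate a cover of the reward class, and we do not claim that they are computationally efficient.

### 1.2 Related Works

**Pessimism for a known prompt distribution.** Xie et al. (2021), Zhu et al. (2023), Zhan et al. (2024) and Liu et al. (2024) make the value of a policy pessimistic on average over a given distribution. Huang et al. (2025) regularize toward the policy that generated the data, which must then be known. In our setting, neither the test distribution nor the data distribution is given.

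**Pointwise pessimism.** Subtracting a confidence width from every response (Jin et al., 2021) needs no test distribution. Li et al. (2022) point out the resulting trade-off in linear bandits: this rule covers all test distributions, but its bound is weaker than that of rules built for a single one. For general classes, pointwise bonuses are analyzed through a class-dependent $D^2$ coefficient (Zhao et al., 2025), which the density ratio does not control. The ensemble method of Barla et al. (2026) handles an unknown data distribution, with guarantees in the tabular case. Under density-ratio coverage, we show that the trade-off can be removed for convex classes and cannot be removed in general.

**Learning under distribution shift.** Distributionally robust methods optimize a worst-case value (Blanchet et al., 2023; Mandal et al., 2025; Luong et al., 2026). We control the worst-case gap, as in minimax regret optimization (Agarwal and Zhang, 2022) and multi-group learning (Rothblum and Yona, 2021). Our family of shifts has unrestricted complexity, as in the regression problem of Ma et al. (2023). Our lower bound comes from its interaction with partial coverage of responses.

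**Tools.** We use multiplicative weights and boosting (Freund and Schapire, 1997) and the mean–variance ensemble score of Coste et al. (2024). Our held-out estimates use maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001), removal of high-leverage points (Dunagan and Vempala, 2004), and higher-order bias correction from independent samples (Robins et al., 2008; Koltchinskii and Li, 2023; see also Lin et al., 2024).

## 2 Preliminaries

**Preference model.** The prompt space $\mathcal X$ and the response space $\mathcal A$ are finite, and no bound depends on their sizes. For a triple $\omega=(x,a^1,a^0)$ and a reward $r$, let $\Delta_r(\omega)=r(x,a^1)-r(x,a^0)$. The label $y\in\{0,1\}$ of $\omega$ equals $1$ with probability $\sigma(\Delta_{r^\star}(\omega))$, where $\sigma$ is the sigmoid.

**Learning protocol.** The dataset $\mathcal D$ consists of $N\ge3$ independent labeled triples with $\omega\sim\mu$. The learner knows a reward class $\mathcal R$, a prompt distribution $d_0$, and a baseline policy $\pi^{\rm base}$. It does not know $\mu$ or $r^\star$. We write $f(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}f(x,a)$ and
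$$A_r(x,a)=r(x,a)-r(x,\pi^{\rm base}),\qquad A^\star=A_{r^\star},\qquad \Delta^\star=\Delta_{r^\star}.$$

**Assumption 2.1 (Reward class).** We have $r^\star\in\mathcal R$, and all rewards in $\mathcal R$ take values in $[0,R]$, where $R\ge1$. With $\varepsilon=N^{-2}$, the class has a sup-norm $\varepsilon$-cover $\mathcal C\subseteq\mathcal R$ of size at most $e^H$, where $H\ge\log N$.

This assumption is in force throughout.

**Performance metric.** For a test distribution $d_1$ and a comparator $\pi$, define
$$\mathrm{Gap}^\pi_{d_1}(\widehat\pi)=\mathbb E_{x\sim d_1}\big[r^\star(x,\pi)-r^\star(x,\widehat\pi)\big],\qquad C(\pi)=\left\|\frac{d_0\otimes\pi\otimes\pi^{\rm base}}{\mu}\right\|_\infty .$$
The class-dependent coverage coefficient of Liu et al. (2024) is at most $\sqrt{C(\pi)}$. All our results are stated for the density ratio $C(\pi)$. Let $\mathcal T(B,C)$ be the set of pairs $(d_1,\pi)$ with $d_1\le Bd_0$ and $C(\pi)\le C$, which we assume is nonempty. We study
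$$\mathrm{Risk}_{B,C}(\widehat\pi)=\mathbb E\Big[\sup_{(d_1,\pi)\in\mathcal T(B,C)}\mathrm{Gap}^\pi_{d_1}(\widehat\pi)\Big].$$
Our upper bounds thus allow $(d_1,\pi)$ to be chosen after training. Our lower bounds hold for a pair fixed in advance.

## 3 The SFT Regularizer Protects Only the Average Prompt

Given $\eta,\beta>0$ and a reference policy $\pi^{\rm ref}$, RPO outputs $\widehat\pi\propto\pi^{\rm ref}e^{\widehat r/\beta}$, where
$$\widehat r\in\arg\min_{r\in\mathcal R}\Big\{\eta\,\mathbb E_{x\sim d_0}\big[\beta\log\mathbb E_{a\sim\pi^{\rm ref}(\cdot|x)}e^{A_r(x,a)/\beta}\big]+\mathcal L_{\mathcal D}(r)\Big\}.\tag{1}$$
Here $\mathcal L_{\mathcal D}$ is the average negative log-likelihood. Up to an additive constant, the first term is $\eta\beta$ times the SFT loss on $\pi^{\rm base}$. For compact convex $\mathcal R$, this policy also solves the maximin problem of Liu et al. (2024, Theorem 5.6).

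**Proposition 3.1 (RPO under prompt shift).** There are instances with two prompts, two responses, $R=1$ and a one-parameter convex class on which the following hold for all $\eta,\beta>0$.

1. $C(\pi^{\rm base})=1$, yet $\mathrm{Gap}^{\pi^{\rm base}}_{d_1}(\widehat\pi)\ge1/8$ almost surely, for some $d_1\le2d_0$ and every $N$.
2. Given $B\ge2$ and $N$ above a universal constant, an optimal policy has $C(\pi^\star)=1$, yet $\mathbb E\,\mathrm{Gap}^{\pi^\star}_{d_1}(\widehat\pi)\ge\frac1{192}\min\{1,B/\sqrt N\}$ for some $d_1\le Bd_0$.

*Proof.* See Appendix A. ∎

The cause is that (1) selects one reward for all prompts. That reward may lower the average value while inflating an unseen response on some group of prompts. RPO then follows it on that group.

## 4 Prompt-wise Adversarial Algorithms

We replace the single adversarial reward by ensembles. Let $n=\lfloor N/2\rfloor$, and let $\mathcal L$ be the average negative log-likelihood of the first $n$ comparisons. The plausible rewards are
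$$V=\Big\{r\in\mathcal C:\ \mathcal L(r)\le\min_{r'\in\mathcal C}\mathcal L(r')+5H/n\Big\}.$$
An *ensemble* is a distribution $q$ on $V$. The following standard lemma turns a guarantee for a typical member of an ensemble into one for every plausible reward.

**Lemma 4.1 (Adversarial reweighting).** Let $\tau>0$. Suppose each ensemble $q$ is assigned a function $f_q:V\to[0,1]$ with $\mathbb E_{r\sim q}f_q(r)\le\tau$. Then multiplicative weights produces a finitely supported distribution $\mathcal Q$ over ensembles with $\mathbb E_{q\sim\mathcal Q}f_q(r)\le2\tau$ for every $r\in V$.

*Proof.* See Appendix B.4. ∎

**Convex classes.** Convexity lets us estimate the reward of any *fixed* response without paying for a union bound over all responses. We call such estimates validators. Let $T=\lceil\log_2N\rceil$ and
$$\mathsf r_\alpha(B,C)=\sqrt{\frac{BCH\log^3N}{N}}+\frac{BCH}{N^{1-\alpha}}.$$

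**Lemma 4.2 (Validators).** Let $\mathcal R$ be convex and $\alpha\in(0,1)$. There are constants $c,N_0$, depending only on $R$ and $\alpha$, such that the following holds when $N\ge N_0$ and $H<N$. From the second $n$ comparisons one can construct functions $w,\widehat A_1,\dots,\widehat A_T$ on $\mathcal X\times\mathcal A$ with two properties.

1. The width $w\ge0$ depends only on the unlabeled triples. Given these triples, the $\widehat A_t$ are independent, and for each fixed $(x,a)$,
$$\mathbb P\big(|\widehat A_t(x,a)-A^\star(x,a)|>w(x,a)-2\varepsilon\big)\le N^{-2}.$$
2. For all $B$ and $C$, $\ \mathbb E\sup_{(d_1,\pi)\in\mathcal T(B,C)}\mathbb E_{x\sim d_1}w(x,\pi)\le c\,\mathsf r_\alpha(B,C)$.

*Proof.* See Appendix D. ∎

Maximizing $\widehat A_t-w$ over responses would overoptimize again, because the first property is not uniform in $a$. We therefore let ensembles propose responses and use validators only to accept or reject them. Define the lower quartile and the proposal of an ensemble by
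$$\ell_q(x,a)=\min\big\{u:\ \mathbb P_{r\sim q}(A_r(x,a)\le u)\ge\tfrac14\big\},\qquad a_q(x)\in\arg\max_a\big\{\ell_q(x,a)-2w(x,a)\big\}.$$

> **Algorithm 1 (Propose, validate, reweight).** Set $\nu_1=d_0$. For $t=1,\dots,T$:
>
> 1. Obtain $\mathcal Q_t$ from Lemma 4.1 with $\tau=1/4$ and, reading $0/0$ as $0$,
> $$f_q(r)=\nu_t\big\{x:\ A_r(x,a_q(x))<\ell_q(x,a_q(x))\big\}\big/\nu_t(\mathcal X).$$
> 2. Say that round $t$ *rejects* $(x,q)$ if $\widehat A_t(x,a_q(x))<(\ell_q-w)(x,a_q(x))$.
> 3. Set $\nu_{t+1}(x)=\nu_t(x)\cdot\mathbb P_{q\sim\mathcal Q_t}\big(\text{round }t\text{ rejects }(x,q)\big)$.
>
> **Output policy.** At prompt $x$, draw $q_t\sim\mathcal Q_t$ independently. Return $a_{q_t}(x)$ for the first round $t$ that does not reject $(x,q_t)$. If all rounds reject, follow $\pi^{\rm base}$.

Step 1 is valid because $\mathbb P_{r\sim q}(A_r(x,a)<\ell_q(x,a))\le1/4$ for every $(x,a)$. A quartile is only mildly pessimistic, so it does not undervalue covered responses by much. In exchange, it may overvalue the proposal on half of the prompts. The validator finds those prompts, and the next round concentrates on them.

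**General classes.** Here the ensemble has to guard against rare errors without a validator.

> **Algorithm 2 (Mean–variance ensembles).** Given $\lambda>0$, let
> $$\ell^\lambda_q(x,a)=\mathbb E_{r\sim q}A_r(x,a)-\lambda^{-1}\mathrm{Var}_{r\sim q}A_r(x,a),\qquad a^\lambda_q(x)\in\arg\max_a\ell^\lambda_q(x,a).$$
> Obtain $\mathcal Q$ from Lemma 4.1 with $\tau=\lambda/(8R)$ and
> $$f_q(r)=\tfrac1{2R}\,\mathbb E_{x\sim d_0}\big[(\ell^\lambda_q-A_r)_+(x,a_q^\lambda(x))\big].$$
> **Output policy.** At prompt $x$, draw $q\sim\mathcal Q$ and return $a^\lambda_q(x)$.

Appendix B.2 checks that the lemma applies.

## 5 Theoretical Analysis

Let $\kappa=\sigma'(R)$ and $\zeta=\sqrt{10H/(\kappa^2n)}$, so that $\zeta=O(e^R\sqrt{H/N})$.

### 5.1 Convex Classes: The Test Distribution Need Not Be Known

**Theorem 5.1 (Suboptimality of Algorithm 1).** Let $\mathcal R$ be convex and $\alpha\in(0,1)$. There is a constant $c$, depending only on $R$ and $\alpha$, such that Algorithm 1 satisfies, for all $B$ and $C$,
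$$\mathrm{Risk}_{B,C}(\widehat\pi)\le c\left(\sqrt{\frac{BCH\log^3N}{N}}+\frac{BCH}{N^{1-\alpha}}\right).$$
(If $N<N_0$ or $H\ge N$, any policy satisfies this bound.)

*Proof.* See Appendix B.1. ∎

The first term dominates once $N^{1-2\alpha}\ge BCH$. It cannot be improved beyond logarithms, even when $d_1$ and $\mu$ are known.

**Theorem 5.2 (Lower bound for a known target).** Let $B\ge2$, $C\ge4$ and $H\ge2\log N$. There are a convex class with $R=1$, and fixed $d_0$, $\pi^{\rm base}$, $\mu$ and $d_1\le Bd_0$, such that every policy has $C(\pi)\le C$ and every algorithm has
$$\max_{r^\star\in\mathcal R}\ \mathbb E\,\mathrm{Gap}^{\pi^\star}_{d_1}(\widehat\pi)\ge c\min\Big\{1,\sqrt{\frac{BCH}{N\log N}}\Big\}.$$
Here $\pi^\star$ is optimal for $r^\star$ and $c>0$ is universal. For a finite class, the same holds without the factor $\log N$.

*Proof.* See Appendix C.2. ∎

**Remark 5.3 (Comparison with pointwise pessimism).** Consider $d$-dimensional linear rewards with baseline-centered features $\phi$ and data covariance $\Sigma$. Lower confidence bounds from a confidence ellipsoid give a gap of order $\sqrt{d/N}\,\mathbb E_{d_1,\pi}\|\phi\|_{\Sigma^{-1}}\le d\sqrt{BC/N}$. Theorem 5.1, with $H=\widetilde O(d)$, has leading term $\widetilde O(\sqrt{BCd/N})$ for any number of responses. This saves a factor $d$ in the sample complexity while still covering all test distributions.

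### 5.2 General Classes: The Price Is Exactly a Factor $B$ in Samples

**Theorem 5.4 (Lower bound for an unknown target).** Let $B\ge2$ be an integer, $C\ge4$ and $H\ge\max\{48,2\log B\}$. There are $d_0$, $\pi^{\rm base}$ and a class of at most $e^H$ rewards, with two responses and $R=1$, such that the following holds. For every algorithm there are $r^\star$, $\mu$ and $(d_1,\pi)\in\mathcal T(B,C)$ with
$$\mathbb E\,\mathrm{Gap}^\pi_{d_1}(\widehat\pi)\ge c\min\Big\{1,\ B\sqrt{\frac{CH}{N}}\Big\},$$
where $c>0$ is universal. Moreover, $\mu$ draws the prompt from $d_0$ and the two responses independently from one policy, and $\pi$ is optimal at every prompt in the support of $d_1$.

*Proof.* See Appendix C.1. ∎

The construction has a safe response and a risky response that is usually better. There are two hidden groups of prompts, each of mass $1/B$. On the first, the risky response is covered, so the learner must play it. On the second, it is harmful, so the learner must avoid it. The first group is too irregular to learn. The learner must therefore find the second, but the only evidence about it lies in the intersection of the two groups, which has mass $1/B^2$.

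**Theorem 5.5 (Suboptimality of Algorithm 2).** For any reward class, Algorithm 2 with $\lambda=\sqrt C\zeta$ satisfies $\mathrm{Risk}_{B,C}(\widehat\pi)\le3B\sqrt C\,\zeta$ for all $B\ge1$.

*Proof.* See Appendix B.2. ∎

**Remark 5.6 (Comparison with Liu et al., 2024).** If $d_1$ is known, their maximin algorithm can be run on $d_1$. With $\eta$ and $\beta$ tuned, the proof of their Theorem 5.3 then gives $O(\sqrt{BCH/N})$ without convexity. Theorem 5.4 therefore measures the cost of not knowing $d_1$. Passing to the convex hull does not avoid this cost, since it increases the entropy.

### 5.3 Competing with a Covered Optimal Policy

We return to the setting of Corollary 5.8 of Liu et al. (2024). Consider all pairs $(\widehat r,\widehat\pi)$ with $\widehat r\in V$ and $\widehat r(x,\widehat\pi)\ge\max_a\widehat r(x,a)-2\varepsilon$ for every $x$. Choose one that minimizes
$$\max_{r\in V}\big\|(A_r-A_{\widehat r})(\cdot,\widehat\pi)\big\|_{L^2(d_0)}.\tag{2}$$

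**Theorem 5.7 (Covered optimal policy).** For any reward class, suppose that $\pi^\star$ is optimal at every prompt and $C(\pi^\star)\le C$. Then, for all $B\ge1$,
$$\mathbb E\sup_{d_1\le Bd_0}\mathrm{Gap}^{\pi^\star}_{d_1}(\widehat\pi)\le4\sqrt{BC}\,\zeta .$$

*Proof.* See Appendix B.3. ∎

This rate is optimal by Theorem 5.2. By the last sentence of Theorem 5.4, it would not suffice for the optimal policy to be covered on the test prompts alone.

## 6 Conclusions

The adversary implicit in the SFT loss protects the average prompt and can leave a large group of prompts exposed. Protecting all groups at once costs essentially nothing extra for convex reward classes. For general classes it costs a factor $B$ in samples. Two questions remain: whether Algorithm 1 has a reformulation as simple as RPO, and whether Theorem 5.1 extends from density ratios to class-dependent coverage coefficients.

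## Appendix A: Proof of Proposition 3.1

Let $\mathcal X=\{x_1,x_2\}$ and $\mathcal A=\{0,1\}$. The reference policy is uniform, the baseline plays $0$, and every reward has $r(x,0)=1/2$. Let $d_1$ be the point mass at $x_1$. For a class indexed by $t$, the first term of (1) is $\eta\,\mathbb E_{d_0}\psi(A_t(x,1))$, where $\psi(u)=\beta\log\frac{1+e^{u/\beta}}2$. The function $\psi$ is strictly convex, with $\psi'(u)=\sigma(u/\beta)$. The output is $\widehat\pi(1|x)=\psi'(A_{\widehat t}(x,1))$.

**Part 1.** Let $d_0$ be uniform and $\mu=d_0\otimes\pi^{\rm base}\otimes\pi^{\rm base}$. For $t\in[-\frac14,\frac14]$, put $A_t(x_1,1)=t$ and $A_t(x_2,1)=\frac14-t$. The truth is $t=-\frac14$.

The likelihood is constant in $t$, so symmetry and strict convexity give $\widehat t=\frac18$. Hence $\widehat\pi(1|x_1)\ge\frac12$, and the gap at $x_1$ is at least $\frac18$.

**Part 2.** Let $d_0(x_1)=1/B$ and $s=\min\{1/B,1/(8\sqrt N)\}$. For $t\in[-1,1]$, put
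$$A_t(x_1,1)=Bst/4,\qquad A_t(x_2,1)=1/4-st.$$
The truth is $t=-1$, so $\pi^\star$ plays $0$ at $x_1$ and $1$ at $x_2$. Let $\mu=d_0\otimes\pi^\star\otimes\pi^{\rm base}$.

Since $1/4-st>0$, the derivative of the first term of (1) is
$$\eta\Big[\tfrac s4\psi'(Bst/4)-(1-\tfrac1B)\,s\,\psi'(\tfrac14-st)\Big]<\eta\Big[\tfrac s4-\tfrac s4\Big]=0.$$
The derivative of $\mathcal L_{\mathcal D}$ on $[-1,1]$ is at most $\frac sN\sum_iZ_i$, where $Z_i=y_i-\sigma(\frac14-s)$ if the $i$th prompt is $x_2$, and $Z_i=0$ otherwise.

The $Z_i$ are i.i.d. and bounded by $1$. Their mean is at most $s/2\le1/(16\sqrt N)$, and their variance is at least $\frac12\sigma'(\frac38)\ge\frac19$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, $\mathbb P(\sum_iZ_i\le0)\ge\Phi(-3/16)-O(N^{-1/2})\ge\frac13$ for large $N$.

On this event the objective is strictly decreasing, so $\widehat t=1$ and the gap at $x_1$ is at least $Bs/8$. The gap is never negative, so its expectation is at least $Bs/24$. ∎

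## Appendix B: Proofs of the Upper Bounds

Fix $r^\dagger\in\mathcal C$ with $\|r^\dagger-r^\star\|_\infty\le\varepsilon$. Then $\|A_{r^\dagger}-A^\star\|_\infty\le2\varepsilon$. By Lemma B.1 below and Jensen's inequality, there is an event $\mathcal E$ of probability at least $1-1/N$ on which $r^\dagger\in V$ and
$$\mathbb E_{x\sim d_1,\,a\sim\pi}\big[(A_r-A^\star)^2(x,a)\big]\le BC\zeta^2\quad\text{for all }r\in V,\ (d_1,\pi)\in\mathcal T(B,C).\tag{3}$$
This holds for all $B$ and $C$, including $B=1$ with $d_1=d_0$. The complement of $\mathcal E$ adds at most $R/N$ to any risk. We also note that $R/N\le\zeta/4$ and $4\varepsilon\le\zeta/2$.

### B.1 Proof of Theorem 5.1

Call $(x,q)$ *faulty in round $t$* if $|\widehat A_t-A^\star|>w-2\varepsilon$ at $(x,a_q(x))$. Let $\mathrm{err}_t$ be the probability that $(x,q)\sim d_0\otimes\mathcal Q_t$ is faulty in round $t$.

The distribution $\mathcal Q_t$ and its proposals depend only on the first half of the data, the unlabeled triples of the second half, and $\widehat A_1,\dots,\widehat A_{t-1}$. Conditioning on these, Lemma 4.2(1) gives $\mathbb E\,\mathrm{err}_t\le N^{-2}$.

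If $(x,q)$ is not faulty, then at $(x,a_q(x))$ we have
$$A_{r^\dagger}\ge\ell_q\ \Longrightarrow\ \text{round }t\text{ does not reject}\ \Longrightarrow\ A^\star\ge\ell_q-2w.\tag{4}$$

Work on $\mathcal E$, and fix $(d_1,\pi)\in\mathcal T(B,C)$. Draw $x\sim d_1$ and $q_t\sim\mathcal Q_t$ independently. Until the last step, expectations refer to these draws. Call the draw *bad* if every round rejects, or if some $(x,q_t)$ is faulty in round $t$. If the draw is not bad, the output is $\widehat a=a_{q_t}(x)$ for a round $t$ that does not reject. By (4) and the definition of $a_q$,
$$A^\star(x,\widehat a)\ge(\ell_{q_t}-2w)(x,\widehat a)\ge(\ell_{q_t}-2w)(x,\pi).$$
Consequently,
$$\mathrm{Gap}^\pi_{d_1}(\widehat\pi)\le\underbrace{R\,\mathbb P(\text{bad})}_{\text{Term (A)}}+\underbrace{\mathbb E\max_{t\le T}\mathbb E_{a\sim\pi(\cdot|x)}(A^\star-\ell_{q_t})_+(x,a)}_{\text{Term (B)}}+\underbrace{2\,\mathbb E\,w(x,\pi)}_{\text{Term (C)}}.$$

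**Term (A).** Apply Lemma 4.1 to $r^\dagger\in V$. Together with the first implication of (4) and $\nu_t\le d_0$, it gives
$$\nu_{t+1}(\mathcal X)\le\tfrac12\nu_t(\mathcal X)+\mathrm{err}_t.$$
Under $d_0$, all rounds reject with probability $\nu_{T+1}(\mathcal X)\le1/N+\sum_t\mathrm{err}_t$. Since $d_1\le Bd_0$,
$$\text{Term (A)}\le RB\Big(1/N+2\sum_t\mathrm{err}_t\Big).$$

**Term (B).** At each $(x,a)$, the ensemble $q$ puts mass at least $1/4$ on $\{r:A_r\le\ell_q\}$. Hence $(A^\star-\ell_q)_+^2\le4\,\mathbb E_{r\sim q}(A^\star-A_r)^2$. Bound the maximum over $t$ by the square root of the sum of squares. Jensen's inequality and (3) then give
$$\text{Term (B)}\le2\sqrt{TBC}\,\zeta.$$

**Combining the terms.** The last two bounds do not depend on $(d_1,\pi)$. Take the supremum over $\mathcal T(B,C)$ and then the expectation over training. Using Lemma 4.2(2) for Term (C),
$$\mathrm{Risk}_{B,C}(\widehat\pi)\le\frac RN+RB\Big(\frac1N+\frac{2T}{N^2}\Big)+2\sqrt{TBC}\,\zeta+2c\,\mathsf r_\alpha(B,C).$$
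Since $B,C,H\ge1$, each term is at most a constant times $\mathsf r_\alpha(B,C)$. ∎

### B.2 Proof of Theorem 5.5

We use the inequality $u\le s+u^2/(4s)$, valid for $s>0$. Fix $q$ and $(x,a)$, and let $m$ and $v$ be the mean and variance of $A_r(x,a)$ under $q$. If $v>0$, taking $s=v/\lambda$ gives
$$\mathbb E_{r\sim q}(\ell^\lambda_q-A_r)_+=\mathbb E_{r\sim q}(m-A_r-v/\lambda)_+\le\lambda/4.$$
If $v=0$, the left side is zero. Also $\ell_q^\lambda-A_r\le2R$. Lemma 4.1 therefore applies, and on $\mathcal E$ it yields
$$\mathbb E_{q\sim\mathcal Q}\mathbb E_{x\sim d_0}(\ell^\lambda_q-A_{r^\dagger})_+(x,a_q^\lambda(x))\le\lambda/2.\tag{5}$$
Taking $s=\lambda/4$ instead gives
$$A^\star-\ell^\lambda_q\le\frac\lambda4+\frac{(A^\star-m)^2+v}{\lambda}=\frac\lambda4+\frac1\lambda\mathbb E_{r\sim q}(A^\star-A_r)^2.$$
Since $a_q^\lambda(x)$ maximizes $\ell_q^\lambda(x,\cdot)$,
$$A^\star(x,\pi)-A^\star(x,a_q^\lambda(x))\le\frac\lambda4+\frac1\lambda\mathbb E_{a\sim\pi,\,r\sim q}(A^\star-A_r)^2(x,a)+(\ell^\lambda_q-A_{r^\dagger})_+(x,a_q^\lambda(x))+2\varepsilon.$$
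The right side is nonnegative, so its mean under $d_1$ is at most $B$ times its mean under $d_0$. By (3) and (5), the gap on $\mathcal E$ is at most $B(3\lambda/4+C\zeta^2/\lambda+2\varepsilon)$. Substituting $\lambda=\sqrt C\zeta$ and adding $R/N$ proves the claim. ∎

### B.3 Proof of Theorem 5.7

On $\mathcal E$, the pair $(r^\dagger,\pi^\star)$ is feasible. By (3) and the triangle inequality, its objective (2) is at most $2\sqrt C\zeta$. The same bound therefore holds for $(\widehat r,\widehat\pi)$. At every prompt,
$$0\le A^\star(x,\pi^\star)-A^\star(x,\widehat\pi)\le(A^\star-A_{\widehat r})(x,\pi^\star)+(A_{\widehat r}-A_{r^\dagger})(x,\widehat\pi)+4\varepsilon.$$
The right side has $L^2(d_0)$ norm at most $3\sqrt C\zeta+4\varepsilon$. To finish, use $\mathbb E_{d_1}f\le\sqrt B\,\|f\|_{L^2(d_0)}$ and add $R/N$. ∎

### B.4 Technical Lemmas

**Lemma B.1 (Plausible rewards).** With probability at least $1-1/N$, we have $r^\dagger\in V$ and $\mathbb E_\mu(\Delta_r-\Delta^\star)^2\le\zeta^2$ for all $r\in V$.

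*Proof.* This is the usual likelihood argument. Let $\rho_r=1-\mathbb E_\mu\sum_y\sqrt{\mathbb P_r(y|\omega)\mathbb P_{r^\star}(y|\omega)}$. Then
$$\mathbb E\exp\big\{\tfrac n2(\mathcal L(r^\star)-\mathcal L(r))\big\}=(1-\rho_r)^n\le e^{-n\rho_r}.$$
Since $\log(N|\mathcal C|)\le2H$, Markov's inequality and a union bound show that, with probability at least $1-1/N$,
$$\mathcal L(r^\star)-\mathcal L(r)\le-2\rho_r+4H/n\quad\text{for all }r\in\mathcal C.$$
The logistic loss is $1$-Lipschitz, so $\mathcal L(r^\dagger)\le\mathcal L(r^\star)+2\varepsilon\le\mathcal L(r^\star)+H/n$. It follows that $r^\dagger\in V$, and that $2\rho_r\le10H/n$ for $r\in V$. Finally, comparing total variation with Hellinger distance,
$$2\rho_r\ge\mathbb E_\mu\big(\sigma(\Delta_r)-\sigma(\Delta^\star)\big)^2\ge\kappa^2\,\mathbb E_\mu(\Delta_r-\Delta^\star)^2.\qquad∎$$

*Proof of Lemma 4.1.* Take a positive integer $m\ge3\tau^{-1}\log|V|$. For $s=1,\dots,m$, let $q_s(r)\propto\prod_{s'<s}(1+f_{q_{s'}}(r))$. The total weight grows by a factor of at most $1+\tau$ in each step. Since $1+u\ge2^u$ on $[0,1]$, every $r\in V$ satisfies $2^{\sum_sf_{q_s}(r)}\le|V|e^{\tau m}$. Thus $\frac1m\sum_sf_{q_s}(r)\le\frac{4\tau}{3\log2}\le2\tau$. Let $\mathcal Q$ be uniform on $q_1,\dots,q_m$. ∎

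## Appendix C: Proofs of the Lower Bounds

In both proofs, $\mathcal A=\{0,1\}$, the baseline plays $0$, and $r(x,0)=1/2$. We use
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(\pm\gamma))\,\|\,\mathrm{Ber}(\sigma(\mp\gamma))\big)=\gamma\tanh(\gamma/2)\le\gamma^2/2.\tag{6}$$

### C.1 Proof of Theorem 5.4

Set $K=\lfloor H/6\rfloor\ge8$ and $M=\lceil KBe^{2K}\rceil$. Then $M\le Be^{3K}\le e^H$.

**A small pseudorandom family.** For $f:[K]\times[B]\to[0,1]$ and $\theta\in[B]^K$, let
$$Z_f(\theta)=\sum_{k=1}^K\Big(f(k,\theta_k)-\frac1B\sum_{j=1}^Bf(k,j)\Big).$$
We claim that there are $\theta^1,\dots,\theta^M\in[B]^K$ with
$$\frac1M\sum_{i=1}^Me^{Z_f(\theta^i)}\le2e^{K/8}\quad\text{for all }f.\tag{7}$$
Draw the $\theta^i$ independently and uniformly. For fixed $f$, each summand lies in $[0,e^K]$, and its mean is at most $e^{K/8}$ by Hoeffding's lemma. By Hoeffding's inequality, (7) fails for this $f$ with probability at most $\exp(-2Me^{-2K})\le e^{-2KB}$. A union bound handles the $2^{KB}$ functions with values in $\{0,1\}$. The left side of (7) is convex in $f$, so the claim follows.

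**The instances.** Let $U=100BN$, and let $d_0$ be uniform on the prompts $x=(k,j,u)\in[K]\times[B]\times[U]$. Put
$$\gamma=\min\Big\{\frac12,\frac B4\sqrt{\frac{CK}N}\Big\},\qquad r_i(x,1)=\begin{cases}1/2-\gamma,&j=\theta^i_k,\\1/2+\gamma,&j\ne\theta^i_k,\end{cases}$$
and $\mathcal R=\{r_1,\dots,r_M\}$.

For $S\subset[U]$ of size $U/B$, the distribution $\mu_S$ draws $x\sim d_0$ and then two independent responses. Each response equals $1$ with probability $2/C$ if $u\in S$, and is always $0$ if $u\notin S$.

The comparator $\pi_{i,S}$ plays $1$ exactly when $u\in S$ and $j\ne\theta^i_k$. The pair $(1,0)$ has conditional probability at least $1/C$ when $u\in S$. The pair $(0,0)$ always has conditional probability at least $1/4$. Hence $C(\pi_{i,S})\le C$.

Let $d^-$ be uniform on $\{j=\theta^i_k\}$, and let $d^+$ be uniform on $\{u\in S\}$. Both are at most $Bd_0$, and $\pi_{i,S}$ is optimal on their supports.

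Draw $i$ and $S$ independently and uniformly, and generate the data from $(r_i,\mu_S)$. We may condition on the internal randomness of the algorithm. Let $p^-$, $p^+$ and $p^0$ be the overall means of $\widehat\pi(1|x)$ when $x$ is drawn from $d^-$, $d^+$ and $d_0$ respectively. Then
$$\mathbb E\,\mathrm{Gap}^{\pi_{i,S}}_{d^-}(\widehat\pi)=\gamma p^-,\qquad\mathbb E\,\mathrm{Gap}^{\pi_{i,S}}_{d^+}(\widehat\pi)\ge\gamma(1-1/B-p^+)\ge\gamma(\tfrac12-p^+).\tag{8}$$

**The covered group cannot be learned.** Let $O$ be the set of third coordinates that occur in the data, so $|O|\le N$. Given $i$, $\mathcal D$ and $S\cap O$, the set $S\setminus O$ is a uniformly random subset of $[U]\setminus O$ of known size. Each $u\notin O$ therefore lies in $S$ with conditional probability at most $|S|/(U-N)$. Consequently,
$$p^+\le\frac N{|S|}+\frac U{U-N}\,p^0\le p^0+0.02.\tag{9}$$

**The harmful group cannot be learned.** Compare the law of the data under $(r_i,\mu_S)$ with its law under $\mu_S$ when response $1$ always has reward $1/2+\gamma$. The label distributions differ only if $j=\theta^i_k$, $u\in S$ and $a^1\ne a^0$. This event has probability at most $4/(B^2C)$. The second law does not depend on $i$, so (6) bounds the mutual information:
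$$I(i;\mathcal D)\le I(i;\mathcal D\mid S)\le\frac{2N\gamma^2}{B^2C}\le\frac K8.$$

Let $f(k,j)=U^{-1}\sum_u\widehat\pi(0|k,j,u)$, which is a function of $\mathcal D$. The Donsker–Varadhan inequality states that $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$. Apply it with $P$ the posterior of $i$ and $Q$ its prior, and average over $\mathcal D$. By (7),
$$K(p^0-p^-)=\mathbb E\,Z_f(\theta^i)\le I(i;\mathcal D)+\log2+K/8\le0.34K.\tag{10}$$

**Conclusion.** By (9) and (10), the two expected gaps in (8) sum to at least $0.14\gamma$. Hence some fixed $i$, $S$ and $d_1\in\{d^-,d^+\}$ give an expected gap of at least $0.07\gamma$. ∎

### C.2 Proof of Theorem 5.2

This is Assouad's argument. Let $K=\lfloor H/(2\log N)\rfloor$ and $\mathcal X=\{0,1,\dots,K\}$. Let $d_1$ be uniform on $[K]$. Let $d_0$ put mass $1/(BK)$ on each $k\in[K]$ and the rest on $0$.

For $\theta\in[-\frac12,\frac12]^K$, set $r_\theta(k,1)=\frac12+\theta_k$ and $r_\theta(0,1)=\frac12$. This class is convex and has an $\varepsilon$-cover of size at most $N^{2K}\le e^H$. Under $\mu$, the prompt has law $d_0$, and the two responses independently equal $1$ with probability $2/C$. Every policy then has $C(\pi)\le C$.

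Draw $\theta$ uniformly from $\{\pm\gamma\}^K$, where $\gamma=\frac12\min\{1,\sqrt{BCK/N}\}$. By (6), flipping one coordinate changes the law of the data by a KL divergence of at most $2N\gamma^2/(BCK)\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. At each $k\in[K]$, the learner therefore plays the worse response with average probability at least $\frac14$. The expected gap is at least $\gamma/4$.

For the last assertion, use the finite class $\{\pm\gamma\}^K$ with $K=\lfloor H\rfloor$. ∎

## Appendix D: Construction of the Validators

This appendix proves Lemma 4.2. For linear rewards observed directly, least squares on disjoint blocks would suffice. With preference labels, maximum likelihood is biased. The fixed-design bound of Jun et al. (2021) requires leverages of order $1/d$ in dimension $d$, which is too restrictive here, so we correct the bias. We make no attempt to optimize our leverage condition.

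Throughout, $c$ denotes constants that depend only on $R$ and $\alpha$, and $N$ is large in terms of these. We write $\|v\|_M=\sqrt{v^\top Mv}$, and $[s]_b$ for $s$ clipped to $[-b,b]$. Set
$$J=\lceil2/\alpha\rceil,\qquad k=2J,\qquad\delta=N^{-1/k},\qquad K=T(k+2)^J,\qquad L=K\delta^{-2}\log^2N.$$

### D.1 Convex Classes Are Nearly Linear

This is the only place where convexity is used.

**Lemma D.1.** Fix $r_0\in\mathcal R$. There are an integer $1\le d\le H$ and a known map $\omega\mapsto z(\omega)\in\mathbb R^d$ with $\|z(\omega)\|_2\le d$ such that the following holds. With $u(\omega;\theta)=\Delta_{r_0}(\omega)+\langle z(\omega),\theta\rangle$, some $\theta^\star$ with $\|\theta^\star\|_2\le2R$ satisfies
$$\|u(\cdot\,;\theta^\star)-\Delta^\star\|_\infty\le\xi:=12/N.$$

*Proof.* We may replace $\mathcal R$ by its closure. Let $F_r=\Delta_r-\Delta_{r_0}$. Choose $0\le d\le N$, rewards $r_1,\dots,r_d\in\mathcal R$ and triples $\bar\omega_1,\dots,\bar\omega_d$ to maximize $|\det G|/\xi^d$, where $G_{ij}=F_{r_i}(\bar\omega_j)$. The empty determinant is $1$, so $|\det G|\ge\xi^d$.

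Let $\theta(r)=(F_r(\bar\omega_j))_{j\le d}$. The set $\theta(\mathcal R)$ is convex and contains $0$ and the rows of $G$. Its volume is therefore at least $\xi^d/d!$. It is also covered by $e^H$ cubes of side $4\varepsilon$. Thus $e^H\ge(3N/d)^d\ge3^d$, which gives $d\le H<N$.

Let $z(\omega)=G^{-1}(F_{r_i}(\omega))_{i\le d}$. Cramer's rule and maximality give $\|z(\omega)\|_\infty\le1$. Adding a row for $r$ and a column for $\omega$ multiplies $\det G$ by $F_r(\omega)-\langle z(\omega),\theta(r)\rangle$. Since $d+1\le N$, maximality bounds this factor by $\xi$ in absolute value.

Finally, multiply $z$ by $\sqrt d$ and take $\theta^\star=\theta(r^\star)/\sqrt d$. If $d=0$, use $d=1$ with $z=0$ and $\theta^\star=0$. ∎

### D.2 Trimming and Splitting the Design

Index the second half of the data by $[n]$, and write $z_i=z(\omega_i)$ and $u_i(\theta)=u(\omega_i;\theta)$. For an index set $S$, let $\Lambda_S=\mathrm{Id}+\sum_{i\in S}z_iz_i^\top$. Call $S$ *$L$-flat* if every $i\in S$ has leverage $\|z_i\|^2_{\Lambda_S^{-1}}\le1/L$.

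Leverages decrease as the set grows, so a union of $L$-flat sets is $L$-flat. Let $S$ be the largest $L$-flat subset of $[n]$, and define
$$\Lambda=\Lambda_S,\qquad h(\omega)=\min\big\{\|z(\omega)\|^2_{\Lambda^{-1}},\,1/L\big\}.$$

**Lemma D.2.** $\mathbb E\,\mathbb E_{\omega\sim\mu}h(\omega)\le cH\log N/N$.

*Proof.* Take $n+1$ independent triples. Let $h^{-i}$ be the function built from all but the $i$th, and let $S^+$ be the largest $(L+1)$-flat subset of $[n+1]$.

Starting from $[n+1]$, repeatedly delete an index whose leverage exceeds $1/(L+1)$. Each deletion multiplies the determinant by at most $e^{-1/(L+1)}$. The determinant starts at no more than $(1+(n+1)d)^d$ and never falls below $1$. The process ends at a subset of $S^+$, so
$$n+1-|S^+|\le(L+1)\,d\log(1+(n+1)d).$$

For $i\in S^+$, we have $\Lambda_{S^+\setminus\{i\}}\succeq\frac L{L+1}\Lambda_{S^+}$. Hence $S^+\setminus\{i\}$ is $L$-flat, and $h^{-i}(\omega_i)\le2\|z_i\|^2_{\Lambda_{S^+}^{-1}}$. The leverages in $S^+$ sum to at most $d$. Using $h^{-i}\le1/L$ for the other indices, we get
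$$\sum_{i=1}^{n+1}h^{-i}(\omega_i)\le2d+2d\log(1+(n+1)d).$$
By exchangeability, the left side has mean $(n+1)\,\mathbb E\,\mathbb E_\mu h$. ∎

From now on we condition on the triples. Let $M=\Lambda/K$. Then $\|z_i\|_{M^{-1}}\le\sqrt{K/L}=\delta/\log N$ for $i\in S$. We partition $S$ into $K$ blocks, each block $I$ satisfying
$$\tfrac12M\preceq K^{-1}\mathrm{Id}+\sum_{i\in I}z_iz_i^\top\preceq2M.\tag{11}$$

To see that this is possible, assign the indices to blocks independently and uniformly. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$
Apply it to $X_i=(K\mathbf 1\{i\in I\}-1)\Lambda^{-1/2}z_iz_i^\top\Lambda^{-1/2}$, with $b=v=K/L$ and $s=1/2$. Some block violates (11) with probability at most $2dKe^{-3L/(28K)}<1$. We fix a good partition, using only the triples.

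### D.3 A Bias-Corrected Estimator

**Smoothed labels.** Let $Y_i$ be $y_i$ plus an independent uniform variable on $[-\frac12,\frac12]$. Then $\mathbb EY_i=\sigma(\Delta^\star(\omega_i))$. The density of $Y_i$ is at least $\sigma(-R)$ on its support $[-\frac12,\frac32]$. By the quantile transform, $Y_i$ is distributed as a $(1+e^R)$-Lipschitz function of a standard Gaussian. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) then gives, for every $f$ that is $1$-Lipschitz in the Euclidean norm,
$$\mathbb P\big(|f(Y)-\mathbb Ef(Y)|>s\big)\le2\exp\big(-s^2/(2(1+e^R)^2)\big).\tag{12}$$
The same holds conditionally on any subset of the coordinates.

**A corrected link.** Fix a smooth function $g$ that equals $\sigma$ on $[-R,R]$, satisfies $\kappa/2\le g'\le1$, and has bounded derivatives of every positive order. For $\mathbf s,\mathbf t\in\mathbb R^k$, define
$$Q(v;\mathbf s)=\sum_{l=2}^k\frac{g^{(l)}(v)}{l!}s_1\cdots s_l,\qquad P(v;\mathbf t)=Q\big(v;[t_1-v]_\delta,\dots,[t_k-v]_\delta\big),$$
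$$\Psi(t;v,\mathbf t)=g(t)-P(v;t,\dots,t)+P(v;\mathbf t).$$
The function $P$ is bounded by $c\delta^2$ and is $c\delta$-Lipschitz. Hence $\Psi$ has slope at least $\kappa/4$ in $t$, is $c\delta$-Lipschitz in $(v,\mathbf t)$, and satisfies
$$|\Psi(t;v,\mathbf t)-g(t)|\le c\delta\min\Big\{\delta,\sum_l|t_l-t|\Big\}.\tag{13}$$

Let $\Psi^\circ(t;v,\mathbf t)=g(v)+g'(v)(t-v)+Q(v;t_1-v,\dots,t_k-v)$. This is an affine function of $t$ plus a multi-affine function of $\mathbf t$. By Taylor's theorem,
$$|\Psi-\Psi^\circ|\le c\delta^{k+1}\le c/N\quad\text{when }t,t_1,\dots,t_k\in[v-\delta,v+\delta].\tag{14}$$
For all arguments, $|\Psi-\Psi^\circ|\le c(1+|t-v|+\sum_l|t_l-v|)^k$.

**The recursion.** The estimator of level $0$ is the zero vector. An estimator of level $j+1$ uses $k+1$ estimators $\theta^0,\dots,\theta^k$ of level $j$, built on disjoint blocks, and one fresh block $I$. It is the solution $\widehat\theta$ of
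$$\frac{\widehat\theta}K+\sum_{i\in I}z_i\,\Psi\big(u_i(\widehat\theta);\,u_i(\theta^0),\,(u_i(\theta^l))_{l=1}^k\big)=\sum_{i\in I}z_iY_i.\tag{15}$$
The left side is the gradient of a strongly convex function of $\widehat\theta$, so there is exactly one solution. An estimator of level $j$ uses at most $(k+2)^j$ blocks.

**Lemma D.3.** An estimator $\widehat\theta$ of level $J$ is a $c$-Lipschitz function of $Y$, from $\|\cdot\|_2$ to $\|\cdot\|_M$, and $\|\mathbb E\widehat\theta-\theta^\star\|_M\le c$.

*Proof.* **Stability.** Suppose the functions $\varphi_i$ have slope at least $\kappa/4$ and
$$\frac{\theta-\theta'}K+\sum_{i\in I}z_i\big[\varphi_i(u_i(\theta))-\varphi_i(u_i(\theta'))\big]=b+\sum_{i\in I}z_ie_i.$$
Taking the inner product with $\theta-\theta'$ and using (11) gives
$$\|\theta-\theta'\|_M\le c\big(\|b\|_{M^{-1}}+\|e\|_2\big).\tag{16}$$
By (11) we also have $\sum_{i\in I}\langle z_i,\theta\rangle^2\le2\|\theta\|_M^2$ for all $\theta$.

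Subtract two instances of (15) and apply (16). If the estimators of level $j$ are $\Gamma$-Lipschitz, then those of level $j+1$ are $c(1+\delta\Gamma)$-Lipschitz. This proves the first claim, for all levels up to $J$.

It follows that $u_i$ of any such estimator, for $i\in S$, is $(c\delta/\log N)$-Lipschitz in $Y$. By (12), its variance is at most $\delta^2$, and it deviates from its mean by more than $\delta/4$ with probability at most $N^{-2}$. Both facts also hold conditionally on any subset of the $Y_i$.

**Bias of one summand.** Let $\mathfrak b_j$ bound $\|\mathbb E\theta-\theta^\star\|_M$ over all estimators $\theta$ of level $j$. In (15), let $\mathbb E_0$ denote expectation conditional on the $Y_i$ used by $\theta^0$, and put $\bar\theta=\mathbb E_0\widehat\theta$. Let $\mathcal E_0$ be the event that $|u_i(\theta^0)-\mathbb Eu_i(\theta^0)|\le\delta/4$ for all $i\in I$. Then $\mathbb P(\mathcal E_0^c)\le1/N$.

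Fix $i\in I$. Abbreviate $t=u_i(\widehat\theta)$, $v=u_i(\theta^0)$, $t_l=u_i(\theta^l)$ and $u^\star=u_i(\theta^\star)$. Let $\bar t=u_i(\bar\theta)$, $\bar v=\mathbb Ev$ and $\bar t_l=\mathbb Et_l$. Write $\Psi_i=\Psi(t;v,\mathbf t)$ and
$$D_i=|\bar t-u^\star|+|\bar v-u^\star|+\sum_{l=1}^k|\bar t_l-u^\star|.$$
By (13), the bound on $g''$ and the variance bound, we always have
$$|\mathbb E_0\Psi_i-g(\bar t)|\le c\delta^2.\tag{17}$$
We claim that, on $\mathcal E_0$,
$$|\mathbb E_0\Psi_i-g(\bar t)|\le c(\delta D_i+1/N).\tag{18}$$

If $D_i>\delta/4$, this follows from (17). Otherwise, $\bar t$ and all the $\bar t_l$ lie within $\delta/2$ of $v$. The condition in (14) then fails with conditional probability at most $(k+1)N^{-2}$. By (12) and the polynomial bound after (14), $\mathbb E_0(\Psi-\Psi^\circ)^2\le c$. The Cauchy–Schwarz inequality and (14) give
$$|\mathbb E_0\Psi_i-\mathbb E_0\Psi^\circ(t;v,\mathbf t)|\le c/N.$$
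The variables $t_1,\dots,t_k$ are independent of each other and of the conditioning. By the form of $\Psi^\circ$,
$$\mathbb E_0\Psi^\circ(t;v,\mathbf t)=\Psi^\circ(\bar t;v,\bar{\mathbf t}).$$
By (14) and (13), this is within $c/N+c\delta D_i$ of $g(\bar t)$. This proves (18).

**Contraction of the bias.** Applying $\mathbb E_0$ to (15) gives
$$\frac{\bar\theta-\theta^\star}K+\sum_{i\in I}z_i\big[g(u_i(\bar\theta))-g(u_i(\theta^\star))\big]=-\frac{\theta^\star}K+\sum_{i\in I}z_ie_i,$$
where
$$e_i=\big[\mathbb EY_i-g(u_i(\theta^\star))\big]-\big[\mathbb E_0\Psi_i-g(u_i(\bar\theta))\big].$$
The first bracket is at most $\xi$ in absolute value, by Lemma D.1. Since $M\succeq\mathrm{Id}/K$, we have $\|\theta^\star/K\|_{M^{-1}}\le2R$. Also $\|(D_i)_{i\in I}\|_2\le c(\|\bar\theta-\theta^\star\|_M+\mathfrak b_j)$. Combining (16), (17) and (18),
$$\|\bar\theta-\theta^\star\|_M\le c\Big(1+\delta\|\bar\theta-\theta^\star\|_M+\delta\mathfrak b_j+\sqrt N\,\mathbf 1_{\mathcal E_0^c}\Big).$$
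For large $N$, the second term on the right can be absorbed into the left side. Taking expectations shows that we may take $\mathfrak b_{j+1}=c(1+\delta\mathfrak b_j)$.

Finally, $|\langle z_i,\theta^\star\rangle|\le2R+\xi$, so we may take $\mathfrak b_0=\|\theta^\star\|_M\le c\sqrt N$. Since $\delta^J=N^{-1/2}$, it follows that $\mathfrak b_J\le c$. ∎

### D.4 Proof of Lemma 4.2

The $K$ blocks supply $T$ estimators $\widehat\theta_1,\dots,\widehat\theta_T$ of level $J$ that are independent given the triples. Let $\widehat\Delta_t(\omega)=[u(\omega;\widehat\theta_t)]_R$ and $p=2\log N$.

By Lemma D.3 and (12), the conditional $L^p$ norm of $\langle z(\omega),\widehat\theta_t-\theta^\star\rangle$ is at most
$$c\sqrt p\,\|z(\omega)\|_{M^{-1}}=c\sqrt{pK}\,\|z(\omega)\|_{\Lambda^{-1}}.$$
Since $K\le c\log N$, there is a constant $c_1$, depending only on $R$ and $\alpha$, such that
$$\|\widehat\Delta_t(\omega)-\Delta^\star(\omega)\|_{L^p}\le W(\omega):=\min\big\{2R,\ c_1\log N\,\|z(\omega)\|_{\Lambda^{-1}}+\xi\big\}.$$
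With $a^0\sim\pi^{\rm base}(\cdot|x)$, define
$$\widehat A_t(x,a)=\mathbb E_{a^0}\widehat\Delta_t(x,a,a^0),\qquad w(x,a)=3\,\mathbb E_{a^0}W(x,a,a^0)+2\varepsilon.$$
By the Minkowski and Markov inequalities, the probability in part 1 is at most $3^{-p}\le N^{-2}$.

For part 2, consider separately the cases $h<1/L$ and $h=1/L$ to get
$$W\le c_1\log N\,\sqrt h+2RLh+\xi.$$
Every $(d_1,\pi)\in\mathcal T(B,C)$ satisfies $d_1\otimes\pi\otimes\pi^{\rm base}\le BC\mu$. Hence
$$\mathbb E_{x\sim d_1}w(x,\pi)\le c\Big(\log N\,\sqrt{BC\,\mathbb E_\mu h}+LBC\,\mathbb E_\mu h+1/N\Big).$$
The right side does not depend on $(d_1,\pi)$. Take expectations, and apply Jensen's inequality and Lemma D.2. Since $L\log N\le cN^{\alpha/2}\log^4N\le cN^\alpha$, the result is at most $c\,\mathsf r_\alpha(B,C)$. ∎
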